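\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\SUP}{{\bf SUP}}
\newcommand{\G}{{\bf G}}
\newcommand{\tick}{\mathit{tick}}

\begin{document}

\title{Exact Delay Margins for Distributed Implementation of Timed Discrete-Event Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Cai, Gan and Wonham showed how to test whether given local controllers of a timed discrete-event system tolerate communication delay. In this paper we determine which delays can be tolerated when the controllers and their messages may be chosen freely. The agents share only the clock and observe their own events. They are grouped into sites joined by a strongly connected network of lossless FIFO links, and designated prohibitible, non-forcible events may be kept waiting for messages. First, we compute from the monolithic supervisor, in time polynomial in its size, a single matrix called its \emph{delay margin}. Next, we prove that a network admits a delay-robust implementation if and only if its shortest-path delays do not exceed this matrix. The bound holds for every protocol and is attained by an explicit one, which is finite-state when the delays are bounded. Finally, we show that if forcible events may also wait, then existence is undecidable for two agents with unbounded links, and the maximal finite tolerable delay has no computable bound. A small tap-changer model illustrates the results.
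\end{abstract}

\section{Introduction}

Supervisor localization \cite{CW,ZLoc} turns the optimal nonblocking supervisor of a multi-agent discrete-event system into local controllers that exchange events instantaneously. To account for a physical network, Zhang, Cai, Gan and Wonham introduced \emph{delay-robustness}, first for untimed systems \cite{ZUntimed} and then for timed discrete-event systems (TDES) \cite{ZTimed}. They verify the property for given controllers, and compute the largest tolerable delay of a given channel.

That delay reflects the controllers and messages chosen as well as the control problem. With several channels it may also depend on the order in which they are treated. When the test fails, the designer does not learn whether to change the controllers or the network. The paper \cite{ZTimed} closes by asking which global interconnection properties govern delay-robustness.

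In this paper we answer that question by a necessary and sufficient condition. As in \cite{ZTimed}, the agents share only the event $\tick$ and observe their own events. We consider strongly connected networks of lossless FIFO links between groups of agents. We fix a possibly empty set $W$ of prohibitible, non-forcible events that may be kept waiting for messages. Theorem~\ref{thm:main} gives a matrix $\Delta$, computable in time polynomial in the size of the monolithic supervisor, such that
\[
\text{a delay-robust implementation exists}\iff d(j,i)\le\Delta(j,i)\ \text{for all agents } j,i.
\]
Here $d(j,i)$ is the shortest-path delay of the network. The left side ranges over all controllers and message formats, including those with infinite memory. Thus the topology matters only through $d$, and all pairs of agents attain their largest tolerable delays simultaneously. Theorem~\ref{thm:undec} shows that the restriction to non-forcible events cannot be dropped: without it the existence problem is undecidable.

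The closest earlier results fix what is communicated. Zhang and Cai \cite{ZC} add given channels to the plant and synthesize a relatively coobservable sublanguage. Hou and Li \cite{HL} give necessary and sufficient conditions for given sets of transmitted events and given finite delay bounds, on an automaton that records the channel contents. Both works allow partial observation, and \cite{HL} allows losses; we treat neither. Schouten et al.\ \cite{Sch} give a sufficient condition for untimed delay-robustness and enforce it by mutual exclusion; see also the untimed decomposition in \cite{DG}. Undecidability is known for distributed synthesis from a specification \cite{PR} and for decentralized control with unbounded delay \cite{Tri}. Our reduction uses the same device of separately informed players, but must also preserve every behavior of the optimal supervisor.

Several ideas come from neighboring fields. Comparing communication delay with the propagation time of influence is familiar from convexity conditions in linear decentralized control \cite{BV,RCL}. Indistinguishability arguments with known delay bounds appear in \cite{BM}. Our protocol combines clock-driven replication of a state machine \cite{Lam}, consistent cuts \cite{CL}, and a token as in \cite{Sch}. To our knowledge the margin, and its exactness over all protocols, are new.

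Sect.~\ref{sec:model} sets up the problem. Sect.~\ref{sec:margin} constructs the margin and states the main theorem, and Sect.~\ref{sec:protocol} presents the protocol. Sect.~\ref{sec:undec} treats waiting of forcible events, Sect.~\ref{sec:case} gives an example, and Sect.~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Distributed Implementation of TDES Supervisors}\label{sec:model}

\subsection{Preliminaries on TDES}

We use the Brandin--Wonham framework \cite{BW}. The plant $\G$ is the synchronous product of finite deterministic generators $\G_i$, $i\in\mathcal N=\{1,\dots,N\}$, called \emph{agents}. Any two of them share only the event $\tick$. The alphabet $\Sigma$ has subsets $\Sigma_{hib}$ of \emph{prohibitible} events and $\Sigma_{for}$ of \emph{forcible} events, neither containing $\tick$. Events outside $\Sigma_{hib}\cup\{\tick\}$ are \emph{uncontrollable}. For $S\subseteq\mathcal N$, let $\bar S=\mathcal N-S$, and let $\Sigma_S$ be the set of non-$\tick$ events of the agents in $S$. \emph{Round} $r$ of a string is the part that follows exactly $r$ ticks.

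We make two standard assumptions. First, no agent has a $\tick$-free cycle. Second, if $\tick$ is undefined at a state of an agent, then an uncontrollable event is defined there; the agent is then said to be \emph{at a deadline}. The second assumption holds when prohibitible events have no upper time bound.

Let
\[
\SUP=(X,\Sigma,\xi,x_0,X_m),\qquad n=|X|,
\]
be the minimal nonblocking generator of a nonempty controllable sublanguage of $L_m(\G)$, typically the supremal one for some specification. Controllability means that $\SUP$ never disables an uncontrollable event, and disables a $\tick$ allowed by $\G$ only when it enables a forcible event.

Write $xs$ for $\xi(x,s)$. Let $E(x)$ be the set of non-$\tick$ events defined at $x$, and let $T(x)$ be the statement that $\tick$ is defined at $x$. Like $\G$, the supervisor has no $\tick$-free cycle, so every round has fewer than $n$ events. Controllability also gives the following fact.

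\begin{itemize}
\item[(F)] If a string leads to $x$ and $T(x)$ is false, then either $E(x)$ contains a forcible event, or some agent is at a deadline and $E(x)$ contains an uncontrollable event of that agent.
\end{itemize}

\subsection{Networks and Delay-Robust Implementations}

A \emph{network} is a partition of $\mathcal N$ into \emph{sites}, together with a strongly connected directed multigraph of \emph{links} between the sites. Agents at one site communicate instantaneously.

Each link is a lossless FIFO queue of unlimited capacity with a bound $\beta\in\{1,2,\dots\}\cup\{\infty\}$. The \emph{age} of a message is the number of ticks since it entered the link. The first message of a queue may be delivered at any time. A message of age $\beta$ is \emph{due}, and must be delivered before the next tick. For a single message this is the timed channel of \cite{ZTimed}.

The \emph{delay} $d(j,i)$ is the least sum of bounds along a path from the site of $j$ to the site of $i$. It is zero exactly when the two sites coincide. We also write $d(A,B)$ when each of the sets $A,B$ lies within a site.

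An \emph{implementation} assigns to each site $A$ a \emph{machine}, which represents its agents together with their controllers. A machine is a transition system, possibly infinite and nondeterministic, with an initial state and marker states. Each transition is an event of $\Sigma_A$, a $\tick$, an internal step, or the receipt of a message on an incoming link. Receipts are always possible. Any transition may send finitely many messages of arbitrary content; those sent on a $\tick$ belong to the new round.

The machines take $\tick$ jointly and all other transitions separately. A site \emph{permits} an event if the event is defined at its current state. We call $\tick$ permitted if every site permits it.

A \emph{configuration} lists the machine states and the link contents, with their ages. The links are initially empty. A configuration is marked if all machines are at marker states and all links are empty. Let $\SUP'$ be the resulting system, and let $P$ be the projection that erases internal steps and receipts.

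\begin{defn}\label{def:robust}
Let $W\subseteq\Sigma_{hib}$. An implementation is \emph{$W$-delay-robust} if the following conditions hold.

\noindent(i) $PL(\SUP')=L(\SUP)$ and $PL_m(\SUP')=L_m(\SUP)$. Moreover, if a run with projection $s$ reaches configuration $c$ and $sw\in L_m(\SUP)$, then some run with projection $w$ leads from $c$ to a marked configuration.

\noindent(ii) After every run, with projection $s$ say, an event of $\Sigma-W$ is permitted if and only if it is defined at $x_0s$.

\noindent(iii) After every run, each site that does not permit $\tick$ either permits a forcible event or has an agent at a deadline.
\end{defn}

Condition (i) is the correctness and completeness of \cite{ZTimed}. The other requirement there, that no channel overflow, is vacuous for our links. Completeness lets a controller keep an event disabled until messages arrive. We add (ii) to specify which events may wait in this way, and (iii) to exclude controllers that stop the clock without the means to do so.

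For $W=\emptyset$, the sites must offer exactly the choices of $\SUP$ under every pattern of delays. If $\Sigma_{for}=\emptyset$ and $W=\Sigma_{hib}$, the added conditions only ask that the controllers disable nothing but prohibitible events.

By (i), the projected marked continuations of $c$ are those of $x_0s$. Since $\SUP$ is minimal, every reachable configuration $c$ therefore determines a state $x(c)=x_0s$.

\section{Delay Margin of a Supervisor}\label{sec:margin}

In this section and the next, assume
\begin{equation}\label{eq:W}
W\subseteq\Sigma_{hib}-\Sigma_{for}.
\end{equation}
Call the events outside $W\cup\{\tick\}$ \emph{prompt}. They include all uncontrollable and all forcible events. Let $R_S(x)$ be the set of prompt events in $E(x)\cap\Sigma_S$, and fix a total order on the events.

The supervisor says when $\tick$ is to be withheld, but not by whom. Our first task is to recover this information. Let $e_S(x)$ be the state reached from $x$ by repeatedly executing the least event of $R_S$ until there is none. Define
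\[
T_S(x):=T(e_{\bar S}(x)).
\]
Thus $T_S(x)$ says that $\tick$ is defined once the agents outside $S$ have exhausted their prompt events.

\begin{defn}
A partition $\Pi$ of $\mathcal N$ is \emph{separating} if, for all $x\in X$, all distinct $A,B\in\Pi$ and all $a\in E(x)\cap\Sigma_A$,
\begin{itemize}
\item[(S1)] $R_B(xa)=R_B(x)$, and for each $b\in R_B(x)$ the states $xab$ and $xba$ are defined and equal;
\item[(S2)] $T_B(xa)=T_B(x)$;
\end{itemize}
and if, for all $x\in X$,
\begin{itemize}
\item[(S3)] $T(x)=\bigwedge_{B\in\Pi}T_B(x)$.
\end{itemize}
\end{defn}

Say that a block $B$ is \emph{active} at $x$ if $R_B(x)\ne\emptyset$.

\medskip\noindent\textbf{Algorithm 1}

\noindent 1. Let $\Pi$ be the partition into singletons.

\noindent 2. If (S1) fails for blocks $A,B$, merge them and repeat Step 2.

\noindent 3. If (S2) fails for blocks $A,B$, merge them and go to Step 2.

\noindent 4. If (S3) fails at $x$, find an inclusion-minimal union $S$ of blocks active at $x$ such that $T_S(x)\ne\bigwedge_{B\in\Pi,\,B\subseteq S}T_B(x)$. Merge the blocks in $S$ and go to Step 2.

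\noindent 5. Output $\Pi$.

\begin{pro}\label{pro:cells}
Algorithm 1 runs in polynomial time. Its output is separating and refines every separating partition. A block $B$ of the output is active wherever $T_B$ is false.
\end{pro}

The proof is in Appendix~\ref{app:cells}. We call the blocks of the output \emph{cells}. The \emph{command} of cell $B$ at $x$ is
\[
\gamma_B(x):=(R_B(x),T_B(x)).
\]

Next we measure how soon an event of one cell can change the command of another. For this we must apply the same string at two states, although it may be legal at only one. Define the \emph{replay} action $x\cdot\sigma$ as follows.
\begin{itemize}
\item For prompt $a$, let $x\cdot a=xa$ if this is defined, and $x\cdot a=x$ otherwise.
\item To obtain $x\cdot\tick$, start at $x$. While $T_B$ is false for some cell $B$, execute the least event in the union of the sets $R_B$ of such cells. Then execute $\tick$.
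\end{itemize}
The second rule is well defined by Proposition~\ref{pro:cells}, (S3), and the absence of $\tick$-free cycles.

The action extends to \emph{replay strings}, that is, strings of prompt events and ticks. It agrees with $\xi$ wherever $\xi$ is defined. For events $a,b$ of different cells with $a$ prompt, (S1) gives
\begin{align}
x\cdot ab&=x\cdot ba &&\text{if $b$ is prompt},\label{eq:comm1}\\
(x\cdot a)b&=(xb)\cdot a &&\text{if $b\in E(x)$},\label{eq:comm2}
\end{align}
where both sides of (\ref{eq:comm2}) are defined.

\begin{defn}
For distinct cells $A,B$, the \emph{influence time} $h(A,B)$ is the least number of ticks in a replay string $w$ such that
\[
\gamma_B((xa)\cdot w)\ne\gamma_B(x\cdot w)\quad\text{for some } x\in X,\ a\in E(x)\cap\Sigma_A .
\]
It is $\infty$ if there is no such string. Put
\[
\ell(A,B)=\begin{cases}0&\text{if }\min\{h(A,B),h(B,A)\}\le1,\\ h(A,B)-1&\text{otherwise.}\end{cases}
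\]
The \emph{delay margin} $\Delta(j,i)$ is the length of a shortest path from the cell of $j$ to the cell of $i$ in the complete directed graph with arc lengths $\ell$.
\end{defn}

Note that $a$ may belong to $W$, whereas $w$ contains no event of $W$.

\medskip\noindent\textbf{Algorithm 2}

\noindent 1. Compute the cells by Algorithm 1, and tabulate the commands and the replay action.

\noindent 2. On $X\times X$, form the arcs $(x,y)\to(x\cdot\sigma,y\cdot\sigma)$, of length $1$ for $\sigma=\tick$ and $0$ for prompt $\sigma$.

\noindent 3. For each cell $B$, compute the distance of every pair to $\{(x,y)\mid\gamma_B(x)\ne\gamma_B(y)\}$. Then $h(A,B)$ is the least distance of a pair $(xa,x)$ with $a\in E(x)\cap\Sigma_A$.

\noindent 4. Compute $\ell$ and output its shortest-path lengths $\Delta$.

\medskip
Step 1 is polynomial, and Steps 2--4 take $O(Nn^2|\Sigma|+N^3)$ operations. Our main result is that this matrix decides the implementation problem for all networks at once.

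\begin{thm}\label{thm:main}
In the setting of Sect.~\ref{sec:model}, let $W\subseteq\Sigma_{hib}-\Sigma_{for}$. A network admits a $W$-delay-robust implementation of $\SUP$ if and only if
\[
d(j,i)\le\Delta(j,i)\qquad\text{for all } j,i\in\mathcal N .
\]
If this holds and all $d(j,i)$ are finite, the machines can be taken finite-state. The matrix $\Delta$ is computable in time polynomial in $n$, $|\Sigma|$ and $N$.
\end{thm}

Necessity is proved in Appendix~\ref{app:nec}. Sufficiency is Proposition~\ref{pro:protocol} below.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}:

\noindent(a) Among the delay matrices of networks admitting a $W$-delay-robust implementation, $\Delta$ is the greatest.

\noindent(b) If such a network has $d\ge n-1$ between all distinct sites, then it still admits one after every link bound is raised to $\infty$.
\end{cor}

\begin{proof}
(a) The relation $\Delta(j,i)=0$ is an equivalence. Take its classes as sites, and join each ordered pair of them by a link with bound $\Delta$. By the triangle inequality, this network has $d=\Delta$.

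(b) Fix a cell $B$. Write $x\sim_k y$ if $\gamma_B(x\cdot w)=\gamma_B(y\cdot w)$ for all replay strings $w$ with at most $k$ ticks. Then $x\sim_{k+1}y$ if and only if $x\sim_0y$ and $x\cdot u\,\tick\sim_k y\cdot u\,\tick$ for all strings $u$ of prompt events. So this decreasing chain of equivalences is constant from its first repetition, and every finite influence time is at most $n-1$. Between cells at different sites, $\ell\ge d\ge\max\{1,n-1\}$, which forces $\ell=\infty$. Hence $\Delta=\infty$ between different sites.
\end{proof}

\begin{remark}(One-way instantaneous channels)
Instantaneous communication is symmetric in our model, and uniqueness depends on this. Let two agents have forcible events $a$ and $b$, and require at least one of these before the first tick. It suffices that either agent see the other instantaneously. Both directions cannot be delayed, since (S3) fails for the singleton partition. So if one-way instantaneous channels were allowed, there would be no greatest matrix.
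\end{remark}

\section{A Protocol Attaining the Margin}\label{sec:protocol}

Suppose $d\le\Delta$. Then each cell lies within a site. For cells $A,B$ at different sites, $1\le d(A,B)\le\ell(A,B)=h(A,B)-1$. Hence
\begin{equation}\label{eq:del}
\gamma_B((xa)\cdot w)=\gamma_B(x\cdot w)
\end{equation}
whenever $a\in E(x)\cap\Sigma_A$ and the replay string $w$ has at most $d(A,B)$ ticks. This suggests that a site simply replay the events it has heard of. Events of $W$ cannot be replayed, so we serialize them by a token and attach a state to each.

\emph{Logs.} The \emph{log} of a site is the sequence of its events and ticks. Each new entry is sent at once to every other site along a fixed shortest route, and is forwarded on receipt. Every site thus has a prefix of every log, and knows the round of each entry in it. A site \emph{holds} all ticks, its own event occurrences, and the occurrences whose entries have reached it. An occurrence at site $A$ that site $C$ does not hold has been followed by at most $d(A,C)$ ticks.

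\emph{Checkpoints.} A \emph{cut} is a set of occurrences consisting, for some $r$, of the first $r$ ticks, all events of the rounds before $r$, and an initial segment of each site's events in round $r$. It is described by $r$ and one count per site. A \emph{checkpoint} is a pair $(Z,y)$ of a cut and a state of $\SUP$. Every site starts with checkpoint number $0$, namely $(Z_0,y_0)=(\emptyset,x_0)$. The $p$th occurrence of an event of $W$ creates checkpoint number $p$, which travels with its log entry.

\emph{Token.} A single token carries the number $q$ of the newest checkpoint. Its owner may send it along any outgoing link by an internal step. The owner is \emph{informed} if it has checkpoint $q$, holds all of $Z_q$, and has every site's entry for the latest tick (if there has been a tick). The occurrences held by an informed owner form a cut containing $Z_q$.

\medskip\noindent\textbf{Algorithm 3} (machine of site $C$)

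\noindent 1. Let $(Z_p,y_p)$ be the newest checkpoint that $C$ has. List the occurrences outside $Z_p$ held by $C$ as a string $v$. Put each event in its round, order the events of a round by site, and keep the order within each site. Set $\hat x=y_p\cdot v$.

\noindent 2. Permit the events of $R_C(\hat x)$. Permit $\tick$ if $T_B(\hat x)$ holds for all cells $B\subseteq C$. Mark the current state if $\hat x\in X_m$.

\noindent 3. If $C$ is the informed owner of the token, also permit each $b\in W\cap\Sigma_C\cap E(\hat x)$. When $b$ occurs, create the checkpoint $(Z_{q+1},\hat xb)$, where $Z_{q+1}$ consists of all occurrences held by $C$, including this one. Increase the token's number to $q+1$.

\medskip
The cuts are nested. So $Z_p$ contains every occurrence of an event of $W$ held by $C$, and $v$ is a replay string. The estimate $\hat x$ is in general not the true state, but it yields the true commands of $C$.

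\begin{pro}\label{pro:protocol}
If (\ref{eq:W}) holds and $d\le\Delta$, then Algorithm 3 is a $W$-delay-robust implementation. If moreover $D=\max d(j,i)$ is finite, it has a finite-state realization in which each site stores one state of $\SUP$, the entries of the last $D+1$ rounds, and bounded counters.
\end{pro}

The proof is in Appendix~\ref{app:suf}.

\begin{remark}(Meaning of waiting)
As in \cite{ZTimed}, completeness guarantees that a waiting event can occur if messages arrive soon enough. A persistently slow network may postpone it indefinitely. Events for which this is unacceptable should be left out of $W$, and Theorem~\ref{thm:main} gives the exact cost in network speed.
\end{remark}

\section{Waiting of Forcible Events}\label{sec:undec}

If (\ref{eq:W}) is dropped, a site may have to force some event without knowing which events are legal. Finding jointly safe choices can then encode a tiling problem.

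A \emph{tile set} is a nonempty finite set $\Theta$ with two relations, specifying which tiles may stand to the right of a tile and which above it. It is undecidable whether a tile set tiles the plane \cite{Ber}. By compactness, tiling the plane is equivalent to tiling $\mathbb N^2$, and to tiling all finite squares. The \emph{strip of height $k$} is $\{(p,q)\in\mathbb N^2\mid q<k\}$, where $\mathbb N=\{0,1,\dots\}$ and $k=\infty$ is allowed.

\begin{lem}\label{lem:tiles}
From $\Theta$ one can compute a two-agent plant with $\Sigma_{hib}=\Sigma_{for}$ and a supervisor $\SUP$ with the following properties. Let $W=\Sigma_{hib}$, place the agents at different sites, and link the sites in both directions with bound $d\in\{1,2,\dots\}\cup\{\infty\}$.

\noindent(a) If $\Theta$ tiles the strip of height $d-1$, then a $W$-delay-robust implementation exists.

\noindent(b) If such an implementation exists, then $\Theta$ tiles the strip of height $d-2$.
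\end{lem}

The proof is in Appendix~\ref{app:tiles}.

\begin{thm}\label{thm:undec}
Consider two agents at different sites, linked in both directions with a common bound $d$, and let $W=\Sigma_{hib}=\Sigma_{for}$.

\noindent(a) For $d=\infty$, it is undecidable whether a $W$-delay-robust implementation, with unrestricted machines, exists.

\noindent(b) No total computable function of $(\G,\SUP)$ bounds the largest tolerable finite $d$ on all instances where a largest one exists.
\end{thm}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:tiles} with $d=\infty$. For (b), suppose that $\Theta$ does not tile the plane. By the lemma, $d=1$ is tolerable and only finitely many $d$ are. If $k$ bounds them, then $d=k+1$ is not tolerable, so $\Theta$ does not tile the strip of height $k$.

Given a computable bound $k\ge1$, an arbitrary $\Theta$ would therefore tile the plane if and only if it tiles the strip of height $k$. The latter is decidable: one looks for a cycle in the finite graph of legal columns. This contradicts \cite{Ber}.
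\end{proof}

\section{Case Study: A Tap-Changer}\label{sec:case}

The following model is suggested by the transformer of \cite{ZTimed}, and is small enough to treat by hand. A voltmeter (agent 1) may report a deviation by the uncontrollable event $\mathit{dev}$. A tap-changer (agent 2) has a prohibitible and forcible event $\mathit{tap}$. An operator (agent 3) selects manual mode by the prohibitible, non-forcible event $\mathit{man}$. Each event can occur once, with time bounds $(0,\infty)$, and all states are marked.

If $\mathit{dev}$ occurs in round $r$, then $\mathit{tap}$ must occur in round $r+5$, unless $\mathit{man}$ has occurred by round $r+2$. In all other circumstances $\mathit{tap}$ is forbidden. From round $r+8$ on, $\mathit{man}$ is forbidden. This specification is controllable.

Events of one round commute and do not affect each other's enablement, and $\tick$ is withheld only for $\mathit{tap}$. So the cells are singletons. For $W=\emptyset$, the finite influence times are $h(1,2)=5$, $h(1,3)=8$ and $h(3,2)=3$. The last is attained by inserting $\mathit{man}$ after $\mathit{dev}\,\tick\,\tick$. With rows indexed by senders,
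\[
\Delta=\begin{pmatrix}0&4&7\\ \infty&0&\infty\\ \infty&2&0\end{pmatrix}.
\]
For $W=\{\mathit{man}\}$ the command of agent 3 is constant, and the entry $7$ becomes $\infty$.

Consider the ring $1\to2\to3\to1$ with bounds $\beta_1,\beta_2,\beta_3$. For $W=\emptyset$, Theorem~\ref{thm:main} shows that it admits an implementation exactly when $\beta_1=\beta_3=1$ and $\beta_2\le6$. If $\mathit{man}$ may wait, then $\beta_2$ is unrestricted.

The choice of messages matters here. Suppose that agent 2 learns of $\mathit{dev}$ only through a bare signal $\mathit{dev}'$. It cannot distinguish $\mathit{dev}\,\tick\,\mathit{dev}'$ from $\tick\,\mathit{dev}\,\mathit{dev}'$, which call for $\mathit{tap}$ in different rounds. No such controller tolerates even one tick of delay, although the margin is four.

\section{Conclusions}\label{sec:concl}

For agents sharing only the clock, and with waiting confined to prohibitible non-forcible events, we have characterized the strongly connected lossless FIFO networks over which a supervisor has a delay-robust implementation. The criterion is an entrywise comparison with one matrix, and one protocol works whenever any does. When forcible events may wait, existence becomes undecidable for unbounded links.

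The computation is polynomial in the monolithic supervisor, which may itself be exponentially large in the number of agents. Computing the margin from modular descriptions remains open, as do extensions to lossy links and to agents with shared events.

\appendices

\section{Proof of Proposition~\ref{pro:cells}}\label{app:cells}

\begin{lem}\label{lem:exhaust}
Let $\Pi$ satisfy (S1), and let $S,S'$ be unions of its blocks.

\noindent(a) If $a\in E(x)-\Sigma_S$, then $e_S(x)a$ is defined and equals $e_S(xa)$.

\noindent(b) $e_{S'}\circ e_S=e_{S\cup S'}$.
\end{lem}

\begin{proof}
Both parts use induction on the length of the longest $\tick$-free path from $x$.

(a) By (S1), $R_S(xa)=R_S(x)$. If this set is empty, there is nothing to prove. Otherwise its least element $b$ satisfies $xab=xba$, and we apply the hypothesis at $xb$.

(b) First let $S,S'$ be disjoint. If $R_{S\cup S'}(x)$ is empty, both sides fix $x$. Otherwise let $a$ be its least element, so that $e_{S\cup S'}(x)=e_{S\cup S'}(xa)$. If $a\in\Sigma_S$, then $e_S(x)=e_S(xa)$. If $a\in\Sigma_{S'}$, then $a$ is least in $R_{S'}(e_S(x))=R_{S'}(x)$, and (a) gives $e_{S'}(e_S(x))=e_{S'}(e_S(xa))$. In both cases we apply the hypothesis at $xa$. The general case follows because $e_{S\cap S'}$ is idempotent.
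\end{proof}

\noindent\emph{Proof of Proposition~\ref{pro:cells}:} In Steps 3--5 the current partition $\Pi$ satisfies (S1), so Lemma~\ref{lem:exhaust} applies.

(1) \emph{Step 4 is well defined.} No prompt event is defined at $e_{\mathcal N}(x)$, so $T_\emptyset(x)$ is true by (F). If $B$ is inactive at $x$, then
\[
e_{\bar B}(x)=e_{\bar B}(e_B(x))=e_{\mathcal N}(x),
\]
and $T_B(x)$ is true. This also proves the last assertion of the proposition. The union $S$ of all active blocks has $T_S(x)=T(x)$, so it satisfies the inequality in Step 4 when (S3) fails. Neither the empty set nor a single block does. Hence a minimal $S$ exists and contains at least two blocks.

(2) \emph{Running time.} There are at most $N-1$ merges, and the algorithm stops only at a separating partition. Suppose that $k$ blocks are active at $x$. For a union $S$ of them, the blocks active at $e_S(x)$ are exactly those of the $k$ that lie outside $S$. These $2^k$ states are therefore distinct, and $2^k\le n$. So Step 4 may examine every union in polynomial time. The other tests are clearly polynomial.

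(3) \emph{Every merge is necessary.} Let $\Pi'$ be separating, and suppose that $\Pi$ refines it. We show that the merged blocks lie in one block of $\Pi'$. For Step 2 this is immediate, since $R_B=R_{B'}\cap\Sigma_B$ for $B\subseteq B'$.

For Step 3, suppose that $B\subseteq B'\in\Pi'$ and $a\in E(x)-\Sigma_{B'}$. Put $y=e_{B'-B}(x)$. By Lemma~\ref{lem:exhaust} and (S2) for $\Pi'$,
\[
T_B(xa)=T_{B'}(ya)=T_{B'}(y)=T_B(x).
\]
So (S2) can fail for $A,B$ only if $A\subseteq B'$.

For Step 4, apply (S3) for $\Pi'$ at $e_{\bar S}(x)$. With Lemma~\ref{lem:exhaust}(b), this gives
\[
T_S(x)=\bigwedge_{A'\in\Pi'}T_{S\cap A'}(x).
\]
If $S$ met two blocks of $\Pi'$, every $S\cap A'$ would be a proper subset of $S$. By minimality, each factor would equal $\bigwedge_{B\subseteq S\cap A'}T_B(x)$. This contradicts the choice of $S$. \hfill$\blacksquare$

\section{Proof of Necessity in Theorem~\ref{thm:main}}\label{app:nec}

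Let a $W$-delay-robust implementation be given. For each machine state and each label defined there, select one transition. The continuations constructed below use only selected transitions.

\begin{lem}\label{lem:local}
Let $C$ be a site and $S\subseteq C$. For reachable $c$, both $R_S(x(c))$ and $T_S(x(c))$ are determined by the state of the machine of $C$. Moreover, $T_C(x(c))$ holds if and only if $C$ permits $\tick$.
\end{lem}

\begin{proof}
For $R_S$ this is condition (ii). By (ii), the events leading from $x(c)$ to $e_{\bar S}(x(c))$ can be executed from $c$ without internal steps or receipts. In this run, $C$ executes its least permitted prompt event of $\Sigma_{C-S}$ until there is none. Its final state thus depends only on its state in $c$. If $S=C$, it does not move.

At the end, no other site permits a prompt event. So no other site permits a forcible event. Nor has it an agent at a deadline, since controllability and (ii) would make it permit an uncontrollable event. By (iii), all other sites permit $\tick$. By (ii), $T_S(x(c))$ therefore holds if and only if $C$ permits $\tick$ in its final state.
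\end{proof}

(1) \emph{The sites form a separating partition.} Let $A,B$ be distinct sites and $a\in E(x)\cap\Sigma_A$. By (i), there is a reachable $c$ with $x(c)=x$ at which $a$ is permitted. Executing $a$ leaves the machine of $B$ unchanged. So Lemma~\ref{lem:local} gives (S2) and the first part of (S1).

If $b\in R_B(x)$, both $ab$ and $ba$ can be executed from $c$. They lead to the same configuration, because different sites send on different links. Hence $xab=xba$. Finally, (S3) follows from (ii) and the last assertion of Lemma~\ref{lem:local}.

By Proposition~\ref{pro:cells}, each cell lies within a site. By Lemma~\ref{lem:local}, its command is determined by the machine state of that site.

(2) \emph{Lazy runs.} For reachable $c$ and a replay string $w$, construct a run from $c$ letter by letter. For a prompt letter, execute it if it is permitted. For a letter $\tick$, proceed in three phases:
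\begin{itemize}
\item execute the prompt events prescribed by the replay rule for $\tick$;
\item deliver exactly the due messages, taking the links in a fixed order;
\item execute $\tick$.
\end{itemize}
Due messages stand at the heads of their queues. New messages are not due, since all bounds are positive. So the second phase terminates. It does not change the state of $\SUP$, so the third phase is possible by (ii). The run ends at a configuration with state $x(c)\cdot w$.

In the first phase, each site repeatedly executes the least event in the sets $R_B$ of its own cells with $T_B$ false. By Lemma~\ref{lem:local}, this depends only on its machine state. Consequently the transitions of a site in a lazy run are determined by its starting state, by $w$, and by the messages delivered to it in each round.

(3) \emph{Comparison of two lazy runs.} Let $A,B$ be cells at different sites, let $a\in E(x)\cap\Sigma_A$, and let $w$ be a replay string with $k\le d(A,B)$ ticks. Choose $c$ as in (1), and let $c'$ result from executing $a$. Compare the lazy runs of $w$ from $c$ and $c'$. Number their rounds from $0$, and count messages sent with $a$ as sent in round $0$.

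We claim, for $r<k$, that a site $C$ with $d(A,C)>r$ makes the same transitions in both runs, up to and including the tick that ends round $r$. We use induction on $r$. Such a site does not contain $A$, so it starts in the same state. Consider a message delivered to it in round $r$, from a site $C'$ over a link with bound $\beta$. Either the message was already in transit at $c$, or it was sent in round $r-\beta\ge0$. In the latter case,
\[
d(A,C')\ge d(A,C)-\beta>r-\beta,
\]
so by induction $C'$ sent the same messages in that round of both runs. Thus $C$ receives the same messages, and the claim follows from (2).

The site of $B$ therefore enters round $k$ in the same state in both runs. This is also true if $k=0$. No message is delivered in round $k$, so the site ends in the same state, and
\[
\gamma_B((xa)\cdot w)=\gamma_B(x\cdot w).
\]
Hence $h(A,B)\ge d(A,B)+1\ge2$, with $h(A,B)=\infty$ if $d(A,B)=\infty$. The same holds with $A,B$ exchanged, so $d(A,B)\le\ell(A,B)$.

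For cells at the same site this inequality is trivial. The triangle inequality for $d$ now gives $d\le\Delta$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pro:protocol}}\label{app:suf}

Consider a run with projection $s$. Let $b_1,\dots,b_q$ be its occurrences of events of $W$. For $p<q$, let $u_p$ be the subsequence of $s$ formed by $Z_{p+1}-Z_p-\{b_{p+1}\}$. Let $u_q$ be the subsequence outside $Z_q$. All $u_p$ are replay strings. We shall prove the invariant
\begin{equation}\label{eq:inv}
s\in L(\SUP),\qquad y_{p+1}=(y_p\cdot u_p)b_{p+1}\ \ (p<q),\qquad x:=x_0s=y_q\cdot u_q .
\end{equation}

Call two occurrences \emph{dependent} if one is a tick or both belong to the same site. Two orderings of the same occurrences that agree on dependent pairs differ by swaps of adjacent events of different sites. If they are replay strings, they have the same action by (\ref{eq:comm1}). Note also that a cut containing an occurrence contains every earlier occurrence dependent on it.

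\begin{lem}\label{lem:estimate}
If (\ref{eq:inv}) holds, then the estimate $\hat x$ of any site $C$ satisfies $\gamma_B(\hat x)=\gamma_B(x)$ for every cell $B\subseteq C$.
\end{lem}

\begin{proof}
Let $p$ be the number of the newest checkpoint of $C$, and put
\[
t=u_p\,b_{p+1}\,u_{p+1}\cdots b_q\,u_q .
\]
Read the letters $b_i$ by $\xi$ and all others by replay. By (\ref{eq:inv}), $t$ leads from $y_p$ to $x$.

The string $t$ lists the occurrences outside $Z_p$ according to the first cut containing them, with those in no cut last and with ties in their original order. So dependent pairs keep their order. In particular, each event is followed by as many ticks in $t$ as in $s$.

Delete from $t$ the occurrences that $C$ does not hold, one at a time and \emph{from right to left}. These include all of $b_{p+1},\dots,b_q$. At each step the string has the form $t_1aw$, where $a$ is to be deleted. Here $t_1$ is a prefix of $t$, so it leads from $y_p$ to a well-defined state $z$. The suffix $w$ is a replay string with at most $d(A,B)$ ticks, where $A$ is the cell of $a$.

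If $a\notin E(z)$, then $a$ is prompt and deleting it changes nothing. If $a\in E(z)$, then deleting it preserves the final value of $\gamma_B$, by (\ref{eq:del}).

The remaining string has the same occurrences as the string $v$ of Algorithm 3, and agrees with $v$ on dependent pairs. So it leads from $y_p$ to $\hat x$.
\end{proof}

(1) \emph{The invariant.} It holds initially, and is unaffected by internal steps and receipts. By Lemma~\ref{lem:estimate} and (S3), a permitted prompt event or $\tick$ is defined at $x$. It is appended to $u_q$, and (\ref{eq:inv}) is preserved.

Suppose that the informed owner $C$ executes $b\in W$. Split $u_q$ into the subsequence $u'$ held by $C$ and the rest $u''$. The held occurrences form a cut, so
\[
\hat x=y_q\cdot u',\qquad x=\hat x\cdot u''.
\]
The string $u''$ consists of prompt events of other sites. Since $b\in E(\hat x)$, repeated use of (\ref{eq:comm2}) shows that $xb$ is defined and equals $(\hat xb)\cdot u''$. This is (\ref{eq:inv}), with $u'$ as the new $u_q$ and $u''$ as $u_{q+1}$.

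(2) \emph{Conditions (ii) and (iii).} Condition (ii) follows from Lemma~\ref{lem:estimate} and (S3). Suppose that $C$ does not permit $\tick$. Then $T_B(x)$ is false for some cell $B\subseteq C$. At $y=e_{\bar B}(x)$, the event $\tick$ is undefined, and the prompt events are exactly those of $R_B(x)$.

By (F), either one of these is forcible, in which case $C$ permits it, or one belongs to an agent at a deadline. That agent lies in $B$ and has not moved between $x$ and $y$. This proves (iii).

(3) \emph{Condition (i).} The invariant gives $PL(\SUP')\subseteq L(\SUP)$. From any reachable configuration, finitely many deliveries empty the links, since entries follow finite routes and the token stops on arrival. When the links are empty, every site holds everything and has $\hat x=x$. The configuration is then marked if and only if $x\in X_m$. In particular, $PL_m(\SUP')\subseteq L_m(\SUP)$.

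With empty links, any prompt event or $\tick$ defined at $x$ can occur. So can any event of $W\cap E(x)$ once the token has been moved to its site, which is possible by strong connectivity. Repeating these steps realizes any continuation of $s$ in $\SUP$ and ends with empty links. This proves the rest of (i).

(4) \emph{Finite memory.} Let $D<\infty$. When round $r+D+1$ begins, all entries made in round $r$ or earlier have reached every site. If a site's stored cut then dates from round $r$ or earlier, the site replays $v$ up to the start of round $r+1$. It stores the resulting state and cut in place of its checkpoint, keeping the checkpoint's number. This changes neither its estimates nor whether it is informed, because all entries arriving later belong to later rounds.

Entries of round $r$ can now be discarded, and rounds can be numbered relative to the current one. Each round has fewer than $n$ events. The number of every site's newest checkpoint, and of every checkpoint in transit, is thus within $(D+1)n$ of $q$. These numbers can be stored and compared modulo $2(D+1)n+1$. Both the machine states and the messages then range over finite sets. \hfill$\blacksquare$

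\section{Proof of Lemma~\ref{lem:tiles}}\label{app:tiles}

\emph{Plant.} Each agent may execute, in order, a \emph{start} event, a \emph{stop} event and one \emph{answer}. All time bounds are $(0,\infty)$, so no agent is ever at a deadline, and all states are marked. Start and stop events are uncontrollable and not forcible. Agent 1 has two alternative start events, which encode a \emph{secret} $z\in\{0,1\}$.

Answers are prohibitible and forcible. Agent 1 has one answer for each tile. Agent 2 has one for each tile, and also two \emph{guesses}, $0$ and $1$.

If agent $i$ starts in round $p_i$ and stops in round $r_i=p_i+q_i$, its \emph{position} is $(p_i,q_i)$. The positions are \emph{adjacent} if both exist and
\[
(p_2,q_2)-(p_1,q_1)\in\{(0,0),\,(1,0),\,(0,1)\}.
\]

\emph{Supervisor.} Agent 1 must answer in round $r_1+1$, and agent 2 in round $r_2+2$. Answers are disabled at other times, and $\tick$ is disabled while an answer is owed in the current round. Agent 1 may give any answer, and so may agent 2 if the positions are not adjacent.

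If they are adjacent, agent 1 has answered in an earlier round. Agent 2 must then either guess $z$ correctly or give a suitable tile. In the three cases displayed, its tile must respectively equal that of agent 1, fit to its right, or fit above it.

Adjacency means that $(p_2-p_1,\,r_2-r_1)$ is $(0,0)$, $(1,1)$ or $(0,1)$. So this prefix-closed language has a finite generator, computable from $\Theta$. It is controllable, because start and stop events are never disabled, and some answer is enabled whenever one is owed. Let $\SUP$ be its minimal generator.

\emph{Proof of (a).} Let $f$ tile the strip of height $d-1$, and extend it arbitrarily to $\mathbb N^2$. The sites exchange their logs, including ticks. Site 2 acknowledges the start entry of agent 1 on receipt. Each site permits start and stop events as its agent does, and withholds $\tick$ exactly while its own answer is owed. All machine states are marked.

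When its answer is owed, site 1 permits every tile if it has received the acknowledgment, and only $f(p_1,q_1)$ otherwise. Site 2 uses the first applicable rule:
\begin{itemize}
\item if it has site 1's entry for the latest tick, it permits exactly the answers enabled by $\SUP$, which depend only on earlier rounds;
\item if it knows $z$, it permits only the correct guess;
\item otherwise it permits only $f(p_2,q_2)$.
\end{itemize}

Only the last rule, with adjacent positions, could be unsafe. In that case no acknowledgment was sent, so agent 1 answered $f(p_1,q_1)$. Its start entry is still in transit, so $r_2+2-p_1\le d$. Therefore
\[
q_1\le q_2\le r_2-p_1\le d-2.
\]
Both positions lie in the strip, and the answer is legal.

Once all messages are delivered, both sites permit every answer that $\SUP$ enables. This gives (i). Conditions (ii) and (iii) hold by construction.

\emph{Proof of (b).} Select transitions as in Appendix~\ref{app:nec}. Prescribe either adjacent positions, or a position for one agent while the other never starts; call the latter case \emph{solitary}. Also prescribe $z$ if agent 1 starts.

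In each round, execute the scheduled start and stop events, and then the least permitted answer if one is owed. After that, deliver exactly the due messages and execute $\tick$. At most one answer is owed in any round of these runs. When one is, some site withholds $\tick$ by (ii). It permits a forcible event by (iii), and that event is a legal answer by (i). So the runs are well defined.

Let $f_z(p,q)$ and $g(p,q)$ be the answers of agents 1 and 2 in their solitary runs at $(p,q)$. Now take adjacent positions with $q_2\le d-3$.

This run coincides with the solitary run of agent 2 before round $p_1$. Site 2 therefore sees no difference before the deliveries of round $p_1+d$, or ever if $d=\infty$. It answers in round $p_2+q_2+2\le p_1+d$, ahead of that round's deliveries. So its answer is $g(p_2,q_2)$. Likewise $p_1+q_1+1\le p_2+d$, so agent 1 answers $f_z(p_1,q_1)$.

Take equal positions and both values of $z$. The same answer $g(p,q)$ is legal in both runs, so it is not a guess. Hence it is the tile $f_0(p,q)$, for all $q\le d-3$. The other two cases of adjacency now show that $g$ tiles the strip of height $d-2$. \hfill$\blacksquare$

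\begin{thebibliography}{99}

\bibitem{CW} K. Cai and W. M. Wonham, ``Supervisor localization: a top-down approach to distributed control of discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 3, 2010.

\bibitem{ZLoc} R. Zhang, K. Cai, Y. Gan, Z. Wang, and W. M. Wonham, ``Supervision localization of timed discrete-event systems,'' \emph{Automatica}, vol. 49, no. 9, 2013.

\bibitem{ZUntimed} R. Zhang et al., ``Distributed supervisory control of discrete-event systems with communication delay,'' arXiv:1207.5072, 2012.

\bibitem{ZTimed} R. Zhang, K. Cai, Y. Gan, and W. M. Wonham, ``Delay-robustness in distributed control of timed discrete-event systems based on supervisor localization,'' arXiv:1312.0821, 2013.

\bibitem{ZC} R. Zhang and K. Cai, ``Supervisor localization of timed discrete-event systems under partial observation and communication delay,'' arXiv:1603.02023, 2016.

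\bibitem{HL} Y. Hou and Q. Li, ``Distributed nonblocking supervisory control of timed discrete-event systems with communication delays and losses,'' arXiv:2308.16545, 2023.

\bibitem{Sch} R. H. J. Schouten, L. Moormann, J. M. van de Mortel-Fronczak, and J. E. Rooda, ``Synthesis and implementation of distributed supervisory controllers with communication delays,'' arXiv:2102.09821, 2021.

\bibitem{DG} O. al Duhaiby and J. F. Groote, ``Distribution of behaviour into parallel communicating subsystems,'' arXiv:1905.12963, 2019.

\bibitem{PR} A. Pnueli and R. Rosner, ``Distributed reactive systems are hard to synthesize,'' in \emph{Proc. 31st IEEE Symp. Foundations of Computer Science}, 1990.

\bibitem{Tri} S. Tripakis, ``Decentralized control of discrete-event systems with bounded or unbounded delay communication,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, 2004.

\bibitem{BV} B. Bamieh and P. G. Voulgaris, ``A convex characterization of distributed control problems in spatially invariant systems with communication constraints,'' \emph{Systems \& Control Letters}, vol. 54, pp. 575--583, 2005.

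\bibitem{RCL} M. Rotkowitz, R. Cogill, and S. Lall, ``Convexity of optimal control over networks with delays and arbitrary topology,'' \emph{Int. J. Systems, Control and Communications}, vol. 2, 2010.

\bibitem{BM} I. Ben-Zvi and Y. Moses, ``Beyond Lamport's happened-before: on time bounds and the ordering of events in distributed systems,'' \emph{J. ACM}, vol. 61, no. 2, 2014.

\bibitem{Lam} L. Lamport, ``Using time instead of timeout for fault-tolerant distributed systems,'' \emph{ACM Trans. Program. Lang. Syst.}, vol. 6, no. 2, 1984.

\bibitem{CL} K. M. Chandy and L. Lamport, ``Distributed snapshots: determining global states of distributed systems,'' \emph{ACM Trans. Comput. Syst.}, vol. 3, no. 1, 1985.

\bibitem{BW} B. A. Brandin and W. M. Wonham, ``Supervisory control of timed discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol. 39, no. 2, 1994.

\bibitem{Ber} R. Berger, ``The undecidability of the domino problem,'' \emph{Memoirs Amer. Math. Soc.}, no. 66, 1966.

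\end{thebibliography}

\end{document}
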